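# Maximum Likelihood Reaches the Cramér–Rao Bound Within a Sharp Factor 1 + J/2 of the Optimal Sample Size in Regular I.I.D. Models with J Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of an estimator is the sample size beyond which its mean square error (MSE) follows the Cramér–Rao lower bound (CRLB). This paper compares the threshold of the maximum likelihood (ML) estimator with that of the best estimator, biased or not. The measurements are i.i.d., and the $J$ non-random parameters lie in a box of any size. The model is continuously differentiable, its Fisher information is bounded below, and its score has a bounded moment of order $p>J$, $p\ge2$. It is shown that if some estimator nearly attains the CRLB with $n$ measurements, then ML nearly attains it with $cn$ measurements, for every $c>1+J/2$. This holds away from the boundary and for $n\ge n_0$, where $n_0$ and the tolerances depend on the model only through $J$, $p$ and the two bounds. Neither the factor $1+J/2$ nor the condition $p>J$ can be improved. The worst-case MSEs are also compared below the threshold, with an optimal exponent. For a scalar parameter with locally almost constant Fisher information, the pairwise-error MSE expression of Mehmetcik, Orguner and Candan is shown to locate the threshold. Up to similar tolerances, the predicted threshold is no later than that of any estimator, and the ML threshold is at most three times the predicted one. For signals in symmetric additive noise the factor is two, and this is sharp.

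## 1. Introduction

Two classical results support the use of the ML estimator for non-random parameters. The first is exact: if an unbiased estimator attains the CRLB, then it is the ML estimator [2]. A version for misspecified models is given in [3]. The hypothesis, however, holds only in exponential families [4]. The second result is asymptotic: in a fixed regular model, ML approaches the CRLB as the sample size grows [5, 6]. This does not tell when the approach takes place.

In nonlinear problems such as delay, frequency and direction of arrival estimation, rare gross errors keep the MSE far above the CRLB until a threshold is passed. The Ziv–Zakai bound [7, 8] shows that the threshold of an estimator cannot be too small. The method of interval errors [2, 9, 10] approximates the threshold of ML after a problem-specific choice of intervals. Mehmetcik, Orguner and Candan [1] proposed an MSE expression that needs only pairwise error probabilities. They proved that it is exact for symmetric unimodal objective functions and observed numerically that it also predicts the threshold. They asked whether it has lower bounding properties outside the asymptotic region.

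This paper addresses two questions raised by such predictions. Can another estimator reach the CRLB much earlier than ML? And does the pairwise expression locate the threshold in general? For i.i.d. models satisfying the first-order conditions of Section 2, and up to tolerances that are uniform over these models, we show that

- the ML threshold at an interior point is at most $1+J/2$ times the threshold of any estimator,
- below the threshold, the normalized worst-case MSE of ML with $cn$ measurements, $c>1+J/2$, is bounded by a power of the normalized minimax MSE with $n$ measurements,
- the factor, the power and the moment condition are all optimal,
- for a scalar parameter with locally almost constant Fisher information, the expression of [1] gives the ML threshold within a factor of three, and within a sharp factor of two in symmetric additive noise.

The first item is a stable form of the classical exact result. It uses no second derivatives, no unimodality and no separate identifiability condition.

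Finite-sample results for ML are available in [11–13], and [14] gives sub-Gaussian tail bounds. They impose model-specific smoothness, tail or separation conditions and do not compare ML with the best estimator at a given sample size. For location models, [15] shows that the CRLB can be out of reach for a long time and that ML can fail badly, and it analyzes a smoothed ML estimator. The attainability of two-point testing rates in location models, up to logarithmic factors, is studied in [16].

Our treatment of gross errors descends from the covering and bracketing arguments of [6, 17, 18]. Those arguments use the Hellinger affinity, which can lose a factor of two in the error exponent. We replace it by a finite-sample converse to the Chernoff bound that, unlike [19], has no variance term. Our control of the bias adapts the differential inequality of Hodges and Lehmann [20].

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbf I$ is the identity matrix and $\preceq$ is the positive semidefinite order. The standard normal density and tail function are $\phi$ and $\bar\Phi$. Integrals over measurements are taken with respect to a fixed $\sigma$-finite measure or its powers.

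## 2. Problem Definition

The measurements $x_1,x_2,\ldots$ are i.i.d. with density $f(x;\theta)$, where $\theta\in\Theta\subset\mathbb R^J$. The joint density of $n$ measurements is $f_n(\mathbf x;\theta)$. We assume the following.

- **A0** $\Theta$ is a compact box with non-empty interior.
- **A1** For a fixed $p\ge2$ with $p>J$, and for every $x$, the function $f(x;\cdot)^{1/p}$ is continuously differentiable.
- **A2** The score $s=\nabla_\theta\ln f$, set to zero where $f=0$, satisfies $\mathbb E_\theta\|s\|^p\le\Lambda$. The Fisher information $\mathcal I(\theta)=\mathbb E_\theta[ss^{\mathrm T}]$ is continuous, and $\mathcal I(\theta)\succeq\mathbf I$.

The lower bound on $\mathcal I$ fixes the unit of $\theta$. Note that $\mathcal I\preceq\Lambda\mathbf I$. For $J=1$ we may take $p=2$, and the only quantitative assumption is then $1\le\mathcal I\le\Lambda$.

Such a model is regular in the sense of [6, Section I.7]. In the interior of $\Theta$ the score therefore has zero mean. Also, a statistic with locally bounded second moment has a continuously differentiable mean, which may be differentiated under the integral sign [6, Lemma I.7.2].

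The CRLB is $\mathcal C_n(\theta)=(n\mathcal I(\theta))^{-1}$. An estimator $T$ is any $\mathbb R^J$-valued statistic, and $\mathrm{MSE}_T(\theta)=\mathbb E_\theta[(T-\theta)(T-\theta)^{\mathrm T}]$. The ML estimator $\hat\theta_m$ is any measurable maximizer of $f_m(\mathbf x;\cdot)$ over $\Theta$, and its MSE matrix is $\mathrm{MSE}_{\mathrm{ML},m}$. The normalized worst-case errors are
$$
\rho_n^*=n\inf_T\sup_\theta\operatorname{tr}\mathrm{MSE}_T(\theta),\qquad
\rho_m^{\mathrm{ML}}=m\sup_\theta\operatorname{tr}\mathrm{MSE}_{\mathrm{ML},m}(\theta),
$$
where $T$ uses $n$ measurements.

A biased estimator can beat the CRLB at a single point. Attainment of the bound must therefore be required on a neighborhood.

**Definition 1.** Let $r_n(t)$, $t\in\Theta$, be a true or predicted MSE matrix for $n$ measurements, and let $0<\epsilon\le1\le K$. We say that $r_n$ *meets the CRLB at $\theta$ with tolerance $(\epsilon,K)$* if

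1. $n\operatorname{tr}r_n(t)\le K$ for all $t\in\Theta$;
2. the ball $\|t-\theta\|\le1/(\epsilon\sqrt n)$ lies in the interior of $\Theta$, and $r_n(t)\preceq(1+\epsilon)\mathcal C_n(t)$ on this ball.

For fixed $\theta$, the *optimal threshold* $N_*(\epsilon,K)$ is the smallest $N$ such that, for every $n\ge N$, the MSE of some estimator has this property. The *ML threshold* $N_{\mathrm{ML}}(\epsilon,K)$ is defined in the same way for the ML estimator. Clearly $N_*(\epsilon,K)\le N_{\mathrm{ML}}(\epsilon,K)$.

In all statements below, the constants depend only on $J,p,\Lambda$ and on the numbers fixed at the start of the statement. They do not otherwise depend on the model or on $\Theta$.

## 3. Comparison of ML with the Best Estimator

We begin with a bound that holds on both sides of the threshold.

**Theorem 1.** *Let $c>1+J/2$ and $\gamma>0$. There are constants $C$ and $n_0$ such that, under A0–A2,*
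$$
\rho_m^{\mathrm{ML}}\le C\,(1+\rho_n^*)^{\frac{2c}{2c-J}+\gamma}
\qquad\text{for } n\ge n_0,\quad cn\le m\le2cn. \tag{1}
$$

**Proof:** See Appendix A. A good estimator separates two parameter values that are $R$ standard errors apart with error probability $O(R^{-2})$. With $c$ times as many measurements this becomes almost $R^{-2c}$, while ML faces about $R^J$ competitors at that distance. ∎

The main result shows that ML also inherits the exact constant of the CRLB.

**Theorem 2.** *Let $c>1+J/2$ and $K\ge1$. There are $K'$ and $n_0$, and for each $\delta\in(0,1]$ there is an $\epsilon>0$, such that the following holds under A0–A2. Suppose that $n\ge n_0$ and that the MSE of some estimator using $n$ measurements meets the CRLB at $\theta$ with tolerance $(\epsilon,K)$. Then, for $cn\le m\le2cn$, the matrix $\mathrm{MSE}_{\mathrm{ML},m}$ meets the CRLB at $\theta$ with tolerance $(\delta,K')$.*

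**Proof:** See Appendix B. Near-equality in the Cramér–Rao inequality forces the gradient of the likelihood to point approximately toward the competing estimate. The two estimates must then be close unless ML makes a gross error. ∎

**Corollary 1 (Threshold of ML).** *With the constants of Theorem 2,*
$$
\boxed{\,N_{\mathrm{ML}}(\delta,K')\le\big\lceil c\,\max\{N_*(\epsilon,K),\,n_0\}\big\rceil.\,}
$$

**Proof:** For each $m$ at least as large as the right side, apply Theorem 2 with $n=\lfloor m/c\rfloor$. ∎

**Remark 1 (Nuisance parameters).** The conclusion is a matrix inequality, so it covers each coordinate with the others treated as nuisance parameters. The hypothesis also concerns the whole parameter vector.

The next theorem shows that these results cannot be improved within the class of models considered.

**Theorem 3.** *For each $J$ and $p$ there is a $\Lambda$ for which the following hold.*

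*(a) For all $\epsilon>0$, $N\ge1$ and $A>0$, there is a model satisfying A0–A2, with $[-A,A]^J\subset\Theta$, that has two properties. For every $n\ge N$, some estimator has $\mathrm{MSE}_T\preceq(1+\epsilon)\mathcal C_n$ on all of $\Theta$. For every $m<(1+J/2)N$, we have $\operatorname{tr}\mathrm{MSE}_{\mathrm{ML},m}(0)\ge A$.*

*(b) Theorem 1 is false if the exponent in (1) is replaced by a number smaller than $2c/(2c-J)$.*

*(c) If $2\le p\le J$ is allowed in A1–A2, no finite factor is valid. For all $\epsilon,N,A$, there is a model with $[-A,A]^J\subset\Theta$ in which some estimator has $\mathrm{MSE}_T\preceq(1+\epsilon)\mathcal C_n$ on $\Theta$ for every $n\ge1$, while $\operatorname{tr}\mathrm{MSE}_{\mathrm{ML},m}(0)\ge A$ for every $m\le N$.*

**Proof:** The models are constructed in Appendix C. ∎

## 4. Relationship to the Pairwise-Error MSE Expression

Let $J=1$ and write $P_n(\theta,t)=\mathbb P_\theta\big(f_n(\mathbf x;t)\ge f_n(\mathbf x;\theta)\big)$. After a change of variable, the finite-support expression of [1] for ML is
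$$
\widehat{\mathrm{MSE}}_n(\theta)=\frac12\int_\Theta|t-\theta|\,P_n(\theta,t)\,dt. \tag{2}
$$
We call the model *reciprocal* if $P_n(\theta,t)=P_n(t,\theta)$ for all $n,\theta,t$. Every model $x=a(\theta)+v$ with an even noise density is reciprocal, because the reflection $x\mapsto a(\theta)+a(t)-x$ exchanges the two hypotheses.

**Theorem 4.** *Let $J=1$, $c>1$ and $K\ge1$. There are $K'$ and $n_0$, and for each $\delta\in(0,1]$ there is an $\epsilon>0$, such that the following holds under A0–A2. Let $n\ge n_0$ and $cn\le m\le2cn$. Assume that $\mathcal I$ varies by a factor of at most $1+\epsilon$ on $|t-\theta|\le1/(\epsilon\sqrt n)$.*

*(a) If the MSE of some estimator using $n$ measurements meets the CRLB at $\theta$ with tolerance $(\epsilon,K)$, then $\widehat{\mathrm{MSE}}_m$ meets it with tolerance $(\delta,K')$.*

*(b) Suppose that $c>3$, or that $c>2$ and the model is reciprocal. If $\widehat{\mathrm{MSE}}_n$ and $\widehat{\mathrm{MSE}}_m$ both meet the CRLB at $\theta$ with tolerance $(\epsilon,K)$, then $\mathrm{MSE}_{\mathrm{ML},m}$ meets it with tolerance $(\delta,K')$.*

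**Proof:** See Appendix D. In part (b), a rearrangement argument shows that (2) can be close to the CRLB only when the likelihood is close to a Gaussian curve. The symmetry and unimodality assumed in [1] thus follow, approximately, from the value of the expression itself. ∎

Let $N_{\mathrm{pw}}(\epsilon,K)$ be the threshold of the expression (2), defined as in Section 2.

**Corollary 2 (Predicted threshold).** *Let $J=1$, assume A0–A2, and let $\mathcal I$ be constant. With the constants of Theorem 4,*
$$
\begin{aligned}
N_{\mathrm{pw}}(\delta,K')&\le\big\lceil c\max\{N_*(\epsilon,K),n_0\}\big\rceil &&\text{for } c>1,\\
N_{\mathrm{ML}}(\delta,K')&\le\big\lceil c\max\{N_{\mathrm{pw}}(\epsilon,K),n_0\}\big\rceil &&\text{for } c>3.
\end{aligned}
$$
*In reciprocal models the second inequality holds for $c>2$.*

**Proof:** Take $n=\lfloor m/c\rfloor$ in Theorem 4. ∎

The first inequality is a lower bounding property of the kind asked for in [1]. It bounds the threshold rather than the MSE, and it applies to every estimator. We do not know the best constant in the second inequality for non-reciprocal models.

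## 5. Application to Models with Gaussian Noise

Consider the parametric mean model $x=a(\theta)+v$, where $v$ is white Gaussian noise and $a$ is continuously differentiable with non-singular Fisher information. The score is Gaussian. After $\theta$ is rescaled, A2 therefore holds with a $\Lambda$ determined by $J$, $p$ and the ratio of the extreme eigenvalues of $\mathcal I$ over $\Theta$. The number of sensors, the sidelobe pattern and the size of the search region do not enter.

In this model, $n$ snapshots are equivalent to one snapshot at $n$ times the signal-to-noise ratio (SNR). We may start from arbitrarily weak snapshots, so $n\ge n_0$ is no restriction. Corollary 1 thus limits the threshold loss of ML to $10\log_{10}(1+J/2)$ dB, up to the tolerances. This is 1.76 dB for one parameter. The examples of Theorem 3 are not Gaussian, and we make no claim that this loss occurs in Gaussian noise.

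The results also cover zero-mean Gaussian snapshots whose covariance is positive definite and continuously differentiable in $\theta$. The score is then a quadratic polynomial in Gaussian variables, so its moments are controlled by its variance for any number of sensors.

**Example 1 (The factor two is sharp).** Let $a(t)=(\cos t,\sin t,\zeta t)$ on $\Theta=[-3\pi,3\pi]$, with real noise of unit variance. This is a simple form of the carrier ambiguity in narrowband delay estimation [21]. Put $\pi^2\zeta^2=(\ln N)/N$, fix $\gamma\in(0,1)$ and let $N\to\infty$. We have $\mathcal I=1+\zeta^2$ and
$$
P_n(\theta,\theta+u)=\bar\Phi\Big(\tfrac12\sqrt{n\,(4\sin^2(u/2)+\zeta^2u^2)}\Big).
$$
Fix a small $\xi>0$. In $n\widehat{\mathrm{MSE}}_n$, the range $|u|\le2(\pi-\xi)$ contributes at most $1+o(1)$, by dominated convergence. The bound $\bar\Phi(z)\le e^{-z^2/2}$ shows that the remaining range contributes
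$$
O\big(\sqrt n\,N^{-(1-\xi/\pi)^2n/(2N)}\big).
$$
For small $\xi$, this tends to zero uniformly over $n\ge(1+\gamma)N$. The predicted threshold at $\theta=0$ is therefore at most $\lceil(1+\gamma)N\rceil$.

Let $\bar y$ be the sample mean of the third coordinate. Then
$$
\ln f_m(\mathbf x;t+2\pi)-\ln f_m(\mathbf x;t)=2\pi\zeta m\,[\bar y-\zeta(t+\pi)].
$$
Hence $\bar y>\zeta(\pi+\xi)$ implies $|\hat\theta_m|>\xi$, and
$$
m\,\mathrm{MSE}_{\mathrm{ML},m}(0)\ge m\xi^2\,\bar\Phi\big(\zeta(\pi+\xi)\sqrt m\big).
$$
For small $\xi$, the right side diverges at $m=\lfloor(2-\gamma)N\rfloor$. The factor two in Corollary 2 cannot be lowered.

## 6. Conclusions

Under A0–A2, and up to model-independent tolerances, ML reaches the CRLB with at most $1+J/2$ times the sample size needed by any estimator. Some models require this full factor. For one parameter with constant Fisher information, the single integral (2) determines both the optimal threshold and the ML threshold within a universal factor.

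The proofs use the fact that the objective function is the true likelihood. Whether similar guarantees hold for misspecified ML and other implicitly defined estimators remains open.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ denotes constants of the kind described in Section 2, and $C_L$ may also depend on $L$. Put
$$
\alpha_n(\theta,t)=\int\min\{f_n(\mathbf x;\theta),f_n(\mathbf x;t)\}\,d\mathbf x .
$$
This is the smallest sum of the two error probabilities of a test between $\theta$ and $t$. It is non-increasing in $n$.

**Lemma 1.** *Let $g_0,g_1$ be probability densities, let $k\ge1$ be an integer, and let $0<\tau<1/2$. Put $a=\int\min\{g_0^{\otimes k},g_1^{\otimes k}\}$. There is a $\sigma\in[\tau,1-\tau]$ such that*
$$
\int g_0^{1-\sigma}g_1^{\sigma}\le\frac1{2\tau}\,a^{(1-2\tau)/(k+1)}.
$$

**Proof:** We may assume that $g_0g_1$ does not vanish almost everywhere. Define
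$$
G(\lambda)=\int\min\{g_0,e^{-\lambda}g_1\},\qquad F_0(\lambda)=-\ln G(\lambda),\qquad F_1(\lambda)=F_0(\lambda)-\lambda .
$$
Since $G(\lambda)\le\min\{1,e^{-\lambda}\}$, both $F_0$ and $F_1$ are non-negative. Also, $F_0$ is non-decreasing and $F_1$ is non-increasing.

A product of minima is at most the minimum of the products. Hence $\prod_{i=1}^kG(\lambda_i)\le a\max\{1,e^{-\sum\lambda_i}\}$, that is,
$$
\max\Big\{\sum_iF_0(\lambda_i),\ \sum_iF_1(\lambda_i)\Big\}\ge\ln(1/a). \tag{3}
$$
Take $\lambda_-<0<\lambda_+$, and weights $w_\pm$ with $w_-+w_+=1$ and $w_-\lambda_-+w_+\lambda_+=0$. The weighted means of $F_0$ and of $F_1$ at these two points have a common value $\bar F$. There are non-negative integers $k_\pm\le(k+1)w_\pm$ with $k_-+k_+=k$. Using $\lambda_\pm$ exactly $k_\pm$ times in (3) gives
$$
\bar F\ge E:=\frac{\ln(1/a)}{k+1}.
$$
Equivalently, $(F_0(\lambda_-)-E)/\lambda_-\le(F_0(\lambda_+)-E)/\lambda_+$. Some $\sigma_0$ therefore satisfies $F_0(\lambda)\ge E+\sigma_0\lambda$ for all $\lambda\ne0$. Letting $\lambda\to\pm\infty$ and using the monotonicity of $F_0$ and $F_1$, we find $0\le\sigma_0\le1$.

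Put $\sigma=(1-2\tau)\sigma_0+\tau$. The two bounds on $G$ combine to give
$$
G(\lambda)\le\big(e^{-E-\sigma_0\lambda}\big)^{1-2\tau}\min\{1,e^{-\lambda}\}^{2\tau}
=e^{-(1-2\tau)E-\sigma\lambda-\tau|\lambda|}.
$$
The lemma follows from the identity $\int g_0^{1-\sigma}g_1^\sigma=\sigma(1-\sigma)\int_{\mathbb R}e^{\sigma\lambda}G(\lambda)\,d\lambda$. ∎

**Lemma 2.** *Let $c>c'>1$, $\nu>0$ and $D>0$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$, $cn\le m\le2cn$ and $R\ge1$. Let $Q_0,Q_1\subset\Theta$ be non-degenerate boxes with sides at most $R^{-\nu}/\sqrt n$. Then, for $\theta,t_0\in Q_0$ and $t_1\in Q_1$,*
$$
\mathbb P_\theta\Big(\max_{t\in Q_1}f_m(\mathbf x;t)\ge f_m(\mathbf x;\theta)\Big)\le C\big[\alpha_n(t_0,t_1)^{c'}+R^{-D}\big].
$$

**Proof:** For $r\le2cn$, put $w=f_r^{1/p}$. The score of $f_r$ is a sum of $r$ independent centered vectors. At interior points of $\Theta$, the Marcinkiewicz–Zygmund inequality therefore gives
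$$
\int\|\nabla w\|^p\,d\mathbf x=p^{-p}\,\mathbb E\|\nabla\ln f_r\|^p\le Cr^{p/2}. \tag{4}
$$
Since $p>J$, Morrey's inequality, rescaled from the unit cube, gives
$$
\Big(\max_{Q_i}w-\min_{Q_i}w\Big)^p\le C\Big(\frac{R^{-\nu}}{\sqrt n}\Big)^p\frac1{|Q_i|}\int_{Q_i}\|\nabla w\|^p\,dt .
$$
Thus the envelope $\bar f_{r,i}=\max_{Q_i}f_r$ satisfies $\bar f_{r,i}\le2^p\big(f_r(\cdot;t_i)+e_i\big)$, where $e_i\ge0$ and $\int e_i\le CR^{-\nu p}$. For $\sigma\in[\tau,1-\tau]$, subadditivity of powers and Hölder's inequality yield
$$
\int\bar f_{r,0}^{\,1-\sigma}\bar f_{r,1}^{\,\sigma}\le C\Big[\int f_r(\cdot;t_0)^{1-\sigma}f_r(\cdot;t_1)^\sigma+R^{-\nu p\tau}\Big]. \tag{5}
$$

Choose $\tau$ with $(1-2\tau)c>c'$. Then choose $k$ so large that $l=\lfloor ck\rfloor-1$ satisfies
$$
(1-2\tau)\,l/(k+1)\ge c',\qquad \nu p\tau l\ge D.
$$
Put $b=\lceil n/k\rceil$. For $n\ge ck^2$ we have $lb\le m$. Split the measurements into $l$ blocks of size $b$ and one remainder block. Take $\sigma$ from Lemma 1 with $g_i=f_b(\cdot;t_i)$. In that lemma $a=\alpha_{kb}(t_0,t_1)\le\alpha_n(t_0,t_1)$.

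By Markov's inequality, the required probability is at most $\int\bar f_{m,0}^{\,1-\sigma}\bar f_{m,1}^{\,\sigma}$. This is at most the product of the left sides of (5) over the blocks. The remainder block contributes at most $C$. The probability is therefore at most
$$
C\big[\alpha_n(t_0,t_1)^{(1-2\tau)/(k+1)}+R^{-\nu p\tau}\big]^l,
$$
which proves the lemma. ∎

Now suppose that $n\mathbb E_t\|T-t\|^2\le K$ on $\Theta$, with $K\ge1$. Integrate the inequality $\|t-\theta\|^2\le2\|T-t\|^2+2\|T-\theta\|^2$ against the minimum of the two densities. This gives
$$
\alpha_n(\theta,t)\le\frac{4K}{n\|t-\theta\|^2}. \tag{6}
$$
Define
$$
W=\sqrt n\,\max\{\|t-\theta\|:\ t\in\Theta,\ f_m(\mathbf x;t)\ge f_m(\mathbf x;\theta)\},
$$
so that $\sqrt n\|\hat\theta_m-\theta\|\le W$. Choose $c'<c$ and $\nu>0$ with $\beta:=2c'-J(1+\nu)>2$.

The shell $\{t\in\Theta:R\le\sqrt n\|t-\theta\|<2R\}$ is covered by $CR^{J(1+\nu)}$ boxes as in Lemma 2, each containing a point $t_1$ of the shell. Apply the lemma with $t_0=\theta$ and $D=2c'$, use (6), and sum over the shells with radii $R,2R,4R,\ldots$. We obtain
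$$
\mathbb P_\theta(W\ge R)\le CK^{c'}R^{-\beta},\qquad R\ge1, \tag{7}
$$
with $C$ independent of $K$. Integration gives $\mathbb E_\theta W^2\le CK^{2c'/\beta}$. Taking $K=1+\rho_n^*$, with $c'$ close to $c$ and $\nu$ small, proves (1). ∎

## Appendix B. Proof of Theorem 2

We use the local coordinate $h=\sqrt m(t-\theta)$. Write
$$
q_h=f_m(\mathbf x;\theta+h/\sqrt m),\qquad Z_h=\nabla_h\ln q_h,
$$
and let $\mathbb E_h$ denote expectation under $q_h$. The matrix $\mathcal I_h=\mathbb E_h[Z_hZ_h^{\mathrm T}]$ lies between $\mathbf I$ and $\Lambda\mathbf I$. By (4), $\mathbb E_h\|Z_h\|^p\le C$.

**Lemma 3.** *Let $c>1$ and $n\le m\le2cn$. Suppose that the MSE of an estimator $T$ using $n$ measurements meets the CRLB at $\theta$ with tolerance $(\epsilon,K)$. There is a statistic $V$ of $m$ measurements such that, for $\|h\|\le1/(2\epsilon)$ and $L\le1/(2\epsilon)$,*
$$
\mathbb E_h[(V-h)(V-h)^{\mathrm T}]\preceq\mathcal I_h^{-1}+C\epsilon\,\mathbf I, \tag{8}
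$$
$$
\int_{\|h\|\le L}\mathbb E_h\|\Delta_h\|^2\,dh\le C_L\sqrt\epsilon,\qquad\text{where }\Delta_h=Z_h-\mathcal I_h(V-h). \tag{9}
$$

**Proof:** We first bound the bias. Fix a unit vector $e$ and put $b(z)=\sqrt n\,e^{\mathrm T}(\mathbb E_tT-t)$ at $t=\theta+z/\sqrt n$. For $\|z\|\le1/\epsilon$, the Cramér–Rao inequality for biased estimators gives
$$
b^2+(e+\nabla b)^{\mathrm T}\mathcal I^{-1}(e+\nabla b)\le(1+\epsilon)\,e^{\mathrm T}\mathcal I^{-1}e .
$$
Hence $b^2\le\epsilon+2\|\nabla b\|$.

Let $\|z_0\|\le1/(2\epsilon)$ and $\chi(z)=1-4\epsilon^2\|z-z_0\|^2$. Let $M$ be the maximum of $\chi|b|$ on the ball $\{\chi\ge0\}$. If $M>0$, the maximizer is interior. There $\chi\nabla b=-b\nabla\chi$, so $\chi^2\|\nabla b\|\le4\epsilon M$. It follows that $M^2\le\epsilon+8\epsilon M$, and therefore $|b(z_0)|\le M\le9\sqrt\epsilon$.

Let $U$ be the average of $T$ over all ordered selections of $n$ distinct measurements out of $m$. It has the same mean as $T$. Hoeffding's variance inequality for U-statistics [22] gives $\operatorname{Cov}U\preceq(n/m)\operatorname{Cov}T$. Put $V=\sqrt m(U-\theta)$ and $B(h)=\mathbb E_hV-h$. Then $\|B\|\le C\sqrt\epsilon$ and $\operatorname{Cov}_hV\preceq(1+\epsilon)\mathcal I_h^{-1}$. This proves (8).

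Since $\mathbb E_h[Z_h^{\mathrm T}(V-h)]=J+\operatorname{div}B$, we have
$$
\mathbb E_h[\Delta_h^{\mathrm T}\mathcal I_h^{-1}\Delta_h]
=J-2(J+\operatorname{div}B)+\mathbb E_h[(V-h)^{\mathrm T}\mathcal I_h(V-h)]
\le C\epsilon-2\operatorname{div}B .
$$
The divergence theorem and the bound on $B$ give (9). ∎

We now prove the theorem. Theorem 1 supplies $K'$. It is enough to prove the matrix inequality at $\theta$ itself. Indeed, for $\epsilon\le\delta/2$, the hypothesis holds with tolerance $(2\epsilon,K)$ at every point within $1/(\delta\sqrt m)$ of $\theta$.

Put $\hat h=\sqrt m(\hat\theta_m-\theta)$ and $u(h)=\sqrt{q_h/q_{\hat h}}$. Then $0\le u\le1$, $u(\hat h)=1$, and
$$
\nabla u=\tfrac12uZ_h=\tfrac12u\,\mathcal I_h(V-h)+r,\qquad r=\tfrac12u\Delta_h .
$$
Fix $L\ge1$ with $L+1\le1/(2\epsilon)$, and let $\mathcal B$ be the ball $\|h\|\le L+1$. Since $u^p\le u^2\le q_h/q_0$, a change of measure gives
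$$
\mathbb E_0\int_{\mathcal B}\|r\|^2\,dh\le C_L\sqrt\epsilon,\qquad
\mathbb E_0\int_{\mathcal B}\|\nabla u\|^p\,dh\le C_L .
$$
By Morrey's inequality, $u$ is Hölder continuous on $\mathcal B$ with exponent $\kappa=1-J/p$ and a random constant $H$ satisfying $\mathbb E_0H\le C_L$.

Consider the event $\mathcal E=\{\|V\|\le L,\ \|\hat h\|\le L\}$. Write $\hat h=V+de$ with $\|e\|=1$ and $d\ge0$. For $\|z\|\le\eta\le1$, the function $y(\ell)=u(V+z+\ell e)$ satisfies
$$
y'(\ell)\le-\tfrac\ell2\,y(\ell)+\tfrac12\Lambda\eta+\|r(V+z+\ell e)\|,\qquad0\le\ell\le d .
$$
Also $y(0)\le1$ and $y(d)\ge1-H\eta^\kappa$. Integrate the differential inequality, average over $z$ in the ball of radius $\eta$, and apply the Cauchy–Schwarz inequality. This gives
$$
1-e^{-d^2/4}\le H\eta^\kappa+\Lambda L\eta+CL\,\eta^{-J/2}\Big(\int_{\mathcal B}\|r\|^2\Big)^{1/2}.
$$
On $\mathcal E$ we have $d\le2L$, so $d^2\le C_L(1-e^{-d^2/4})$. Consequently
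$$
\mathbb E_0\big[\|\hat h-V\|^2\,\mathbf 1_{\mathcal E}\big]\le C_L\big(\eta^\kappa+\eta^{-J/2}\epsilon^{1/4}\big). \tag{10}
$$

By (7), $\hat h$ has a uniformly bounded moment of some order greater than two. By (7) and (8), $\mathbb P_0(\mathcal E^c)\le C/L^2$. Hölder's inequality then shows that $\mathbb E_0[\|\hat h\|^2\mathbf 1_{\mathcal E^c}]\to0$ uniformly as $L\to\infty$.

For every fixed unit vector $v$, with norms in $L^2(\mathbb P_0)$,
$$
\|v^{\mathrm T}\hat h\|_2\le\|v^{\mathrm T}V\|_2+\|(\hat h-V)\mathbf 1_{\mathcal E}\|_2+\|\hat h\,\mathbf 1_{\mathcal E^c}\|_2 .
$$
Choose $L$ large, then $\eta$ small, and finally $\epsilon$ small. Since $v^{\mathrm T}\mathcal I_0^{-1}v\ge1/\Lambda$, the bounds (8) and (10) give $\mathbb E_0[\hat h\hat h^{\mathrm T}]\preceq(1+\delta)\mathcal I_0^{-1}$. ∎

## Appendix C. Proof of Theorem 3

**The model for (a) and (b).** Let $M$ be a large integer, $0<\kappa\le1/4$ and $0<r\le1/2$. Put
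$$
\Theta=[-2M,2M]^J,\qquad \mathcal A=\{M,\ldots,2M-1\}^J.
$$
Fix a smooth $\chi:\mathbb R^J\to[0,1]$, supported in $\|t\|<1/2$, with $\chi(0)=1$.

A measurement is either a vector $y\in\mathbb R^J$ or an outlier $\omega\in\{0,1\}^{\mathcal A}$. On the outliers, the reference measure makes the coordinates $\omega_j$ independent Bernoulli($r$) variables. Define
$$
f(\omega;t)=\kappa\Big[\chi(t)^p+2\sum_{j\in\mathcal A}\omega_j\,\chi(t-j)^p\Big],\qquad
f(y;t)=(1-e(t))\,\mathcal N\big(y;t,(1-\kappa)\mathbf I\big).
$$
Here $e(t)=\kappa[\chi(t)^p+2r\sum_j\chi(t-j)^p]\le\kappa$ is the probability of an outlier.

The bumps have disjoint supports, so $f^{1/p}$ is smooth. The outliers contribute $O(\kappa)$ to the second and $p$th moments of the score. On vectors, the score is $(y-t)/(1-\kappa)-\nabla e/(1-e)$, and $\nabla e=O(\kappa)$. Thus A0–A2 hold with $\Lambda=\Lambda(J,p)$, and $\mathbf I\preceq\mathcal I\preceq(1+C\kappa)\mathbf I$.

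Let $S$ be the number of vectors among $n$ measurements. Let $T$ be their mean, with $T=0$ if $S=0$. Then
$$
\mathrm{MSE}_T(t)=(1-\kappa)\,\mathbb E[S^{-1};S\ge1]\,\mathbf I+e(t)^n\,tt^{\mathrm T}.
$$
For $S\ge1$ we have $n/S\le1+2(n-S)/(S+1)$. The binomial formula gives $\mathbb E[(n-S)/(S+1)]\le e(t)/(1-e(t))$. Moreover, $e(t)\le2\kappa r$ when $\|t\|\ge1/2$. For every $n$ and $t$, it follows that
$$
n\,\mathrm{MSE}_T(t)\preceq\big[1+C\kappa(1+M^2r^n)\big]\mathbf I. \tag{11}
$$

Now let $\theta=0$. Consider the event that all $m$ measurements are outliers and that, for some $j$, all of them have $\omega_j=1$. Its probability is
$$
\kappa^m\big[1-(1-r^m)^{M^J}\big]\ge\tfrac12\kappa^m\min\{1,M^Jr^m\}.
$$
On this event the likelihood is $(2\kappa)^m$ at $j$, and it is at most $\kappa^m$ on $\|t\|<M/2$. Hence
$$
\operatorname{tr}\mathrm{MSE}_{\mathrm{ML},m}(0)\ge\tfrac18\kappa^mM^2\min\{1,M^Jr^m\}. \tag{12}
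$$

**(a)** Take $r=M^{-2/N}$, and take $\kappa$ small in terms of $\epsilon$. Then (11) gives the claim about $T$ for all $n\ge N$. For every $m<(1+J/2)N$, the right side of (12) tends to infinity with $M$.

**(b)** Fix $n$, $m=\lceil cn\rceil$ and $\kappa=1/4$, and take $r=M^{-J/m}$. As $M\to\infty$, (11) gives $\rho_n^*=O(M^{2-Jn/m})$, while (12) shows that $\rho_m^{\mathrm{ML}}$ is at least of order $M^2$. Any valid exponent is therefore at least $2/(2-Jn/m)$. This tends to $2c/(2c-J)$ as $n\to\infty$.

**(c)** We use a smooth version of the spike example in [15]. For $2\le p\le J$, the Sobolev space $W^{1,p}(\mathbb R^J)$ contains unbounded functions. For each $H$ there is thus a smooth $\psi\ge0$, supported in the unit ball, with $\psi(0)=H$ and $\|\psi\|_{W^{1,p}}\le1/H$. Let $g$ be the $\mathcal N(0,\mathbf I/2)$ density, fix a vector $z$, and put
$$
f(x;t)\propto\big[g(x-t)^{1/p}+\psi(x-t-z)\big]^p,\qquad \Theta=[-2\|z\|,2\|z\|]^J .
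$$
As $H\to\infty$, the covariance, the Fisher information and the $p$th moment of the score converge to those of $g$. For large $H$, A1–A2 hold with this $p$. The sample mean, corrected by its known offset, then has MSE at most $(1+\epsilon)\mathcal C_n$ for all $n$.

Let $\theta=0$ and $m\le N$. If $\|z\|$ and then $H$ are large, all measurements satisfy $\|x_i\|\le\|z\|/2$ with probability at least $1/2$. On this event the likelihood at $t=x_1-z$ tends to infinity with $H$, uniformly in the measurements. It stays bounded at all $t$ that are farther than $1$ from every $x_i-z$. Hence $\|\hat\theta_m\|\ge\|z\|/2-1$ on this event, and a large $\|z\|$ proves the claim. ∎

## Appendix D. Proof of Theorem 4

For $g\ge0$ with $\sqrt g\in H^1(\mathbb R)$, define
$$
\mathcal D(g)=\frac14\iint|h-h'|\min\{g(h),g(h')\}\,dh\,dh'+4\int\big((\sqrt g)'\big)^2-2\int g .
$$
This functional is homogeneous of degree one.

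**Lemma 4.** *We have $\mathcal D(g)\ge0$. If $\int g_j=1$, $\mathcal D(g_j)\to0$ and $v_j$ maximizes $g_j$, then $g_j(\cdot+v_j)\to\phi$ uniformly.*

**Proof:** Let $g^*$ be the symmetric decreasing rearrangement of $g$. Every set $S$ satisfies $\iint_{S\times S}|h-h'|\ge|S|^3/3$. Applied to the level sets of $g$, this shows that the first term of $\mathcal D(g)$ is at least $\int h^2g^*$. By the Pólya–Szegő inequality, rearrangement does not increase the second term. If the first term is finite, then with $u=\sqrt{g^*}$,
$$
\mathcal D(g)\ge\int(h^2u^2+4u'^2-2u^2)=\int(2u'+hu)^2\ge0. \tag{13}
$$

For the second claim, take $v_j=0$. The functions $\sqrt{g_j}$ are bounded in $H^1$, so the $g_j$ are uniformly bounded and equicontinuous. Since $\int h^2g_j^*$ is bounded, $g_j(0)$ is bounded away from zero. Hence $g_j\ge a$ on $[-a,a]$ for some fixed $a>0$. Restricting $h'$ to this interval in the first term shows that $\int|h|g_j$ is bounded.

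Every subsequence therefore has a further subsequence that converges uniformly to a probability density $g$ with a maximum at zero. By lower semicontinuity, $\mathcal D(g)=0$. Thus $g^*=\phi$ by (13), and equality holds in the Pólya–Szegő inequality for $\sqrt g$. It then also holds for each truncation $(\sqrt g-y)_+$, $y>0$, because the inequality applies separately to this function and to $\min\{\sqrt g,y\}$.

By the Brothers–Ziemer theorem [23], a compactly supported function giving equality is a translate of its rearrangement, provided the latter has non-zero derivative almost everywhere on its support. Hence $g=\phi$. ∎

In each part we first obtain $K'$ from a tail bound. As in Appendix B, it then suffices to prove the local inequality at $\theta$. We do this by showing that the normalized MSE has upper limit at most one along any sequence of models and sample sizes satisfying the hypotheses with $\epsilon\to0$. In this step $h$ denotes $\sqrt{m\mathcal I(\theta)}\,(t-\theta)$, and $q_h,Z_h,V,\hat h$ are rescaled accordingly. Thus $\mathcal I_h\to1$ uniformly on $|h|\le1/\epsilon$.

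### D.1. Proof of part (a)

Fix $c'\in(1,c)$. Letting $R\to\infty$ in Lemma 2 and using (6), we get
$$
P_m(t_0,t_1)\le C\big(n|t_1-t_0|^2\big)^{-c'}\qquad(t_0,t_1\in\Theta).
$$
Hence $m\widehat{\mathrm{MSE}}_m\le K'$ on $\Theta$. The same bound shows that the range $|h|>L$ contributes $O(L^{2-2c'})$ to
$$
m\mathcal I(\theta)\widehat{\mathrm{MSE}}_m(\theta)=\tfrac12\,\mathbb E_0\int|h|\,\mathbf 1\{q_h\ge q_0\}\,dh. \tag{14}
$$

Take $V$ from Lemma 3, so that $\mathbb E_0V^2\le1+o(1)$. By (8) and (9), the function $y=\sqrt{q_h/q_0}$ satisfies
$$
y'=\tfrac12(V-h)y+r,\qquad y(0)=1,\qquad \mathbb E_0\int_{-L}^Lr^2\to0 .
$$
Solving this linear equation gives $\sup_{|h|\le L}|y(h)-e^{hV/2-h^2/4}|\to0$ in probability.

Fix $\xi>0$. With probability tending to one, every $|h|\le L$ with $q_h\ge q_0$ then satisfies $|h-V|\le\sqrt{V^2+2\xi}$. The integral of $|h|/2$ over this interval is $V^2+\xi$. The upper limit of (14) is therefore at most $1+\xi+O(L^{2-2c'})$. Let $\xi\to0$ and $L\to\infty$. ∎

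### D.2. Proof of part (b)

*Gross errors.* In this step $\theta$ is any point of $\Theta$, and lengths are measured in units of $1/\sqrt n$. In these units $\Theta$ has length at least two, and
$$
\int|t_1-t_0|\,P_n(t_0,t_1)\,dt_1\le2K\qquad\text{for all }t_0\in\Theta.
$$
For $R\ge4$, partition $\Theta$ into intervals with lengths between $R^{-\nu}/2$ and $R^{-\nu}$. Let $Q_0$ contain $\theta$. At most $CR^{1+\nu}$ intervals $Q_1$ meet the shell $R\le|t-\theta|<2R$, and each lies at distance at least $R/2$ from $Q_0$.

Since $\alpha_n(t_0,t_1)\le P_n(t_0,t_1)+P_n(t_1,t_0)$, the average of $\alpha_n$ over $Q_0\times Q_1$ is at most $CR^{\nu-1}$. Apply Lemma 2 with large $D$, at a pair where $\alpha_n$ does not exceed this average. The probability that $f_m(\mathbf x;t)\ge f_m(\mathbf x;\theta)$ somewhere in the shell is then at most
$$
CR^{1+\nu-(1-\nu)c'}.
$$

In a reciprocal model $\alpha_n(\theta,t)\le2P_n(\theta,t)$, so that
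$$
\sum_{Q_1}\inf_{t\in Q_1}\alpha_n(\theta,t)\le CR^{\nu-1}.
$$
Since $c'>1$, Lemma 2 now bounds the same probability by $CR^{-(1-\nu)c'}$.

Under either hypothesis on $c$, we can choose $c'<c$ and $\nu>0$ so that the exponent is below $-2$. Summing over dyadic shells gives
$$
\mathbb P_\theta(W\ge R)\le CR^{-\beta}\qquad\text{for some }\beta>2, \tag{15}
$$
with $W$ as in Appendix A. This supplies $K'$.

*Small errors.* Return to the coordinate $h$. Put
$$
L=\epsilon^{-1/2},\qquad \omega(h)=(1-|h|/L)_+^2,\qquad g_{\mathbf x}(h)=\omega(h)\,q_h(\mathbf x).
$$
On $[-L,L]$, the normalized expression $m\mathcal I(\theta)\widehat{\mathrm{MSE}}_m$ is at most $1+3\epsilon$, and $\mathcal I_h\le1+\epsilon$. Observe that
$$
\min\{g_{\mathbf x}(h),g_{\mathbf x}(h')\}\le g_{\mathbf x}(h)\mathbf 1\{q_{h'}\ge q_h\}+g_{\mathbf x}(h')\mathbf 1\{q_h\ge q_{h'}\}.
$$
The first term of $\mathcal D(g_{\mathbf x})$ therefore integrates over $\mathbf x$ to at most $(1+3\epsilon)\int\omega$. The second term integrates to $\int\omega\,\mathcal I_h+8/L$, because the score has zero mean. The third integrates to $-2\int\omega$. Hence
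$$
\int\mathcal D(g_{\mathbf x})\,d\mathbf x\le4\epsilon L+8/L=12\sqrt\epsilon .
$$

Let $\mathcal X$ be the set of $\mathbf x$ for which $\mathcal D(g_{\mathbf x})>\epsilon^{1/4}\int g_{\mathbf x}$. Since $\mathcal D\ge0$, we have $\int\omega(h)\,\mathbb P_h(\mathcal X)\,dh\le12\epsilon^{1/4}$. The derivative of $h\mapsto\mathbb P_h(\mathcal X)$ is $\mathbb E_h[\mathbf 1_{\mathcal X}Z_h]$, which is at most $\sqrt2$ in absolute value. It follows that $\mathbb P_0(\mathcal X)\to0$.

Let $V$ now be the smallest maximizer of $g_{\mathbf x}$. Since $\omega\le\omega(0)=1$, we have $q_V\ge q_0$. By (15), both $V$ and $\hat h$ are tight under $\mathbb P_0$. Apply Lemma 4 to $g_{\mathbf x}/\int g_{\mathbf x}$ outside $\mathcal X$, and recall that $\omega\to1$ on bounded intervals. For every fixed $A$ we obtain
$$
\sup_{|h|\le A}\big|q_h/q_0-e^{hV-h^2/2}\big|\to0\quad\text{in }\mathbb P_0\text{-probability}.
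$$
As $q_{\hat h}\ge q_V$, this implies $\hat h-V\to0$ in probability.

Since $\mathbb E_0[q_h/q_0]\le1$, Fatou's lemma shows that every weak limit $V_\infty$ of $V$ satisfies $\mathbb Ee^{hV_\infty}\le e^{h^2/2}$ for all $h$. Thus
$$
1+\tfrac12h^2\,\mathbb EV_\infty^2\le\mathbb E\cosh(hV_\infty)\le e^{h^2/2},
$$
and letting $h\to0$ gives $\mathbb EV_\infty^2\le1$. By (15), $\hat h^2$ is uniformly integrable. Therefore $\limsup\mathbb E_0\hat h^2\le1$. ∎

## References

[1] E. Mehmetcik, U. Orguner, Ç. Candan, An approximate MSE expression for maximum likelihood and other implicitly defined estimators of non-random parameters (extended version), arXiv:2204.00532 (2022).

[2] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*, Wiley, 1968.

[3] M. Khatib, N. Harel, J. Tabrikian, T. Routtenberg, Revisiting the misspecified Cramér–Rao bound, arXiv:2605.20739 (2026).

[4] R. A. Wijsman, On the attainment of the Cramér–Rao lower bound, *Ann. Statist.* 1 (1973).

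[5] L. Le Cam, On the assumptions used to prove asymptotic normality of maximum likelihood estimates, *Ann. Math. Statist.* 41 (1970).

[6] I. A. Ibragimov, R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[7] J. Ziv, M. Zakai, Some lower bounds on signal parameter estimation, *IEEE Trans. Inf. Theory* 15 (1969).

[8] K. L. Bell, Y. Steinberg, Y. Ephraim, H. L. Van Trees, Extended Ziv–Zakai lower bound for vector parameter estimation, *IEEE Trans. Inf. Theory* 43 (1997).

[9] F. Athley, Threshold region performance of maximum likelihood direction of arrival estimators, *IEEE Trans. Signal Process.* 53 (2005).

[10] A. Mallat, S. Gezici, D. Dardari, L. Vandendorpe, Statistics of the MLE and approximate upper and lower bounds, Part 2: Threshold computation and optimal signal design, arXiv:1405.4647 (2014).

[11] V. Spokoiny, Parametric estimation. Finite sample theory, *Ann. Statist.* 40 (2012).

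[12] A. Anastasiou, G. Reinert, Bounds for the normal approximation of the maximum likelihood estimator, arXiv:1411.2391 (2014).

[13] I. Pinelis, Optimal-order bounds on the rate of convergence to normality for maximum likelihood estimators, arXiv:1601.02177 (2016).

[14] L. P. Barnes, A. Dytso, Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator, arXiv:2605.07107 (2026).

[15] S. Gupta, J. C. H. Lee, E. Price, P. Valiant, Finite-sample maximum likelihood estimation of location, arXiv:2206.02348 (2022).

[16] S. Compton, G. Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730 (2025).

[17] L. Le Cam, Convergence of estimates under dimensionality restrictions, *Ann. Statist.* 1 (1973).

[18] W. H. Wong, X. Shen, Probability inequalities for likelihood ratios and convergence rates of sieve MLEs, *Ann. Statist.* 23 (1995).

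[19] C. E. Shannon, R. G. Gallager, E. R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels I, *Inform. Control* 10 (1967).

[20] J. L. Hodges, E. L. Lehmann, Some applications of the Cramér–Rao inequality, *Proc. Second Berkeley Symp.* (1951).

[21] A. J. Weiss, E. Weinstein, Fundamental limitations in passive time delay estimation, Part I: Narrow-band systems, *IEEE Trans. Acoust. Speech Signal Process.* 31 (1983).

[22] W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* 19 (1948).

[23] J. E. Brothers, W. P. Ziemer, Minimal rearrangements of Sobolev functions, *J. Reine Angew. Math.* 384 (1988).
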